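\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\calh}{\mathcal H}
\newcommand{\calx}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\err}{\mathcal E}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of weak error bounds for spectral regularization, with corrected rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weak error bounds measure a regularized solution of an inverse problem against test functions. Guastavino, Santin, Marchetti and Benvenuto recently stated such bounds in terms of the fill distance, without source conditions. We give a short proof in their setting: a forward operator bounded into $W_2^\tau$, $\tau>d/2$, on a bounded domain with the cone property, and a filter of qualification at least $1/2$. The random noise is replaced by one deterministic vector, and a sampling inequality is applied once. That inequality is proved too, from the Sobolev embedding. The original statements mix two normalizations of the regularization parameter and are partly false. We prove them with a consistent normalization. For fill distance $O(n^{-1/d})$ and a suitable parameter we obtain the rates $n^{-1/2}$ and $n^{-1/2+d/(4\tau)}$ for the two classes of test functions. For every $\tau$, each rate originally claimed either follows from these or is refuted by a counterexample.
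\end{abstract}

\section{Introduction}

Many tasks in inverse problems and kernel learning amount to reconstructing an element $f$ of a Hilbert space from noisy values of a function $Af$ at nodes $x_1,\dots,x_n$ of a domain $\calx\subset\R^d$. For spectral regularization, a convergence rate in norm requires a source condition on $f$ \cite{EHN}. If only a functional $\langle\psi,f\rangle$ is wanted, one can also exploit the smoothness of the test function $\psi$ \cite{EN}.

Scattered data approximation offers another tool. Sampling inequalities bound a function by its nodal values and a Sobolev seminorm, with weights given by the fill distance
\[
h=\sup_{x\in\calx}\min_{1\le i\le n}|x-x_i|,
\]
see \cite{Utreras,WR,Madych,ALT}. Guastavino, Santin, Marchetti and Benvenuto \cite{GSMB} used them to derive weak error bounds that need no source condition. Their main result consists of Propositions~5 and~6 of that paper, with the rates in Corollaries~1 and~2. The argument has four stages. The error is transferred from $f$ to $Af$ through the pseudoinverse. The noise-free estimator is compared with the kernel interpolant by diagonalizing the Gram matrix. The sampling inequality of \cite{ALT} is quoted. Finally, the noise is expanded in a singular system. This suggests a question:
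\begin{center}
\textit{Can bias and noise be bounded together, by one sampling inequality for one function?}
\end{center}
They can. Under the assumptions of Section~\ref{sec:setup}, we do the following.
\begin{enumerate}
\item We prove the weak error bounds for both classes of test functions of \cite{GSMB} at once, in half a page. The proof uses no pseudoinverse, native space, interpolant or singular expansion.
\item We prove the sampling inequality, again in about half a page, from the Sobolev embedding on one fixed cone. Polynomial reproduction and a decomposition of the domain are not needed.
\item We determine which of the rates claimed in \cite{GSMB} are true.
\end{enumerate}
The third item is needed because \emph{the main result of \cite{GSMB} is false as printed}. Its bias and noise terms are computed for parameters that differ by a factor $n$. We prove both terms in their original generality with this factor restored, and a second bound that gives optimal rates. Section~\ref{sec:compare} contains the exact comparison and the counterexamples.

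The ideas we combine have the following origins. The correspondence between random and deterministic noise for linear functionals is the subject of Donoho's paper \cite{Donoho}. The filter estimates are standard \cite{EHN}. Inserting a norm bound and a residual bound into a sampling inequality is the method of Wendland and Rieger \cite{WR}, extended to general filters in \cite{GSMB}. We claim no novelty for the statement of the sampling inequality. Our proof of it uses Duchon's localization and scaling \cite{Duchon}, and an absorption step familiar from irregular sampling \cite{Gro} and from norming sets \cite[Chapter~3]{Wendland}.

Besides \cite{GSMB}, the closest work is that of Tuo and Zou \cite{TZ}. For Tikhonov regularization in a Sobolev space, they already obtained the rates of Corollary~\ref{cor:rates} and the choice $\lambda\asymp1/n$. They take a sampling inequality as input and analyze an auxiliary noiseless regression problem. The proof below has no auxiliary problem and covers general filters.

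Section~\ref{sec:setup} fixes the setting, Section~\ref{sec:main} states the results, and Section~\ref{sec:appl} gives two examples. The upper bounds are proved in Sections~\ref{sec:proof} and~\ref{sec:sampling}. Section~\ref{sec:lower} proves the lower bounds, which serve only to show optimality and to justify the corrections.

\section{Mathematical setup}\label{sec:setup}

\subsection{The semi-discrete problem}

Let $\calx\subset\R^d$ be a bounded open set, or the closure of one, with the interior cone property. That is, there is an open convex truncated cone $V$ with vertex $0$ such that every $x\in\calx$ admits an orthogonal matrix $Q_x$ with $x+Q_xV\subset\calx$. After shrinking $V$, we may assume that its diameter is at most $1$.

Let $\calh_1$ be a real Hilbert space with norm $\|\cdot\|$, and let
\[
(Au)(x)=\langle u,\phi_x\rangle,\qquad \|\phi_x\|\le c\quad(x\in\calx).
\]
We assume that each $Au$ is continuous and that, for some real $\tau>d/2$,
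\begin{equation}\label{eq:embed}
\|Au\|_{W_2^\tau(\calx)}\le C_e\|u\|\qquad(u\in\calh_1).
\end{equation}
This is the hypothesis $\calh_K\hookrightarrow W_2^\tau(\calx)$ of \cite{GSMB}. We write $|\cdot|_{W_2^\tau}$ for the top-order seminorm, of Slobodeckij type if $\tau$ is not an integer. The norm of $A:\calh_1\to L_2(\calx)$ is denoted by $\sigma_{\max}$ and its null space by $N(A)$.

The space $\R^n$ carries the Euclidean norm $\|\cdot\|_2$. The sampling operator $Su=((Au)(x_i))_{i=1}^n$ and the Gram matrix $\mathsf K=SS^*$ satisfy $\|S\|^2\le\tr\mathsf K\le nc^2$. The unknown is the minimum norm solution $f\in N(A)^\perp$, and the data are
\[
y=Sf+\delta,
\]
where the $\delta_i$ are centered and uncorrelated, with variance $\nu^2$.

\subsection{Spectral regularization}

We study the estimator
\[
\hat f=Ry,\qquad R=s(S^*S)S^*,
\]
where, for some $\mu>0$ and all $t\in[0,\|S\|^2]$,
\begin{equation}\label{eq:filter}
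|ts(t)|\le D,\qquad \mu|s(t)|\le E,\qquad \sqrt t\,|1-ts(t)|\le C_{1/2}\sqrt\mu .
\end{equation}
The constants $D,E,C_{1/2}$ are fixed. Let $s_\lambda$ be a regularization family of qualification at least $1/2$, as required in \cite[Lemma~5]{GSMB}. It yields such an $s$ in either of two conventions:
\begin{itemize}
\item[(N)] $s(t)=s_\lambda(t/n)/n$ and $\mu=n\lambda$. This is the estimator $s_\lambda(A_n^*A_n)A_n^*y$ of \cite{GSMB}, where $A_n=S$ and the normalized adjoint is $A_n^*=S^*/n$.
\item[(G)] $s=s_\lambda$ and $\mu=\lambda$. This is the Gram matrix estimator of \cite[Lemma~5]{GSMB}, with coefficient vector $s_\lambda(\mathsf K)y$.
\end{itemize}

\subsection{Test functions}

We index the two classes of test functions by $q\in\{2,\infty\}$:
\begin{align*}
q=2:&\quad \psi=A^*\psi_0,\quad \psi_0\in L_2(\calx), & C_\psi&=\|\psi_0\|_{L_2}, & a_2&=\sigma_{\max};\\
q=\infty:&\quad \psi=\textstyle\sum_j\alpha_j\phi_{\xi_j},\quad \alpha\in\ell_1,\ \xi_j\in\calx, & C_\psi&=\|\alpha\|_{\ell_1}, & a_\infty&=c.
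\end{align*}
Since $\langle\psi,u\rangle$ equals $\int_\calx\psi_0\,Au$ or $\sum_j\alpha_j(Au)(\xi_j)$, in both cases
\begin{equation}\label{eq:test}
|\langle\psi,u\rangle|\le C_\psi\|Au\|_{L_q(\calx)}\quad(u\in\calh_1),\qquad\text{and hence}\quad \|\psi\|\le a_qC_\psi .
\end{equation}
Adding an element of $N(A)$ to $\psi$ does not change $\langle\psi,\hat f-f\rangle$, because $f,\hat f\in N(A)^\perp$. So the classes $D((A^*)^\dagger)$ and $\mathcal A_1(\mathcal F)$ of \cite{GSMB} are covered in full.

\subsection{A sampling inequality}

The following inequality is proved in Section~\ref{sec:sampling}. For $\rho=h$ it is the inequality from \cite{ALT} on which the weak error bounds of \cite{GSMB} rest. The same proof gives all larger scales $\rho$.

\begin{proposition}\label{prop:sampling}
There are $C>0$ and $h_0\in(0,1]$, depending only on $V$ and $\tau$, such that for $h\le\rho\le h_0$, $q\in\{2,\infty\}$ and every continuous $z\in W_2^\tau(\calx)$,
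\[
\|z\|_{L_q(\calx)}\le C\rho^{\frac dq-\frac d2}\Big(\rho^\tau|z|_{W_2^\tau(\calx)}+h^{\frac d2}\|(z(x_i))_{i=1}^n\|_2\Big).
\]
\end{proposition}

\section{Main results}\label{sec:main}

\subsection{Weak error estimates}

Write $\err=\mathbb E|\langle\psi,\hat f-f\rangle|$, and put
\[
C_1=C\max\{C_e(D+1),C_{1/2}\},\qquad C_2=C\max\{C_e\sqrt{DE},D\}.
\]

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setup}, let $\psi$ be a test function of class $q\in\{2,\infty\}$, and let $h\le h_0$. Then
\begin{equation}\label{eq:main1}
\err\le C_\psi\Big(C_1\|f\|\,h^{\frac dq}\big(h^{\tau-\frac d2}+\sqrt\mu\big)+a_q\frac{\nu E}{\mu}\sqrt{\tr\mathsf K}\Big).
\end{equation}
Moreover, for every $\rho\in[h,h_0]$,
\begin{equation}\label{eq:main2}
\err\le C_\psi\,\rho^{\frac dq-\frac d2}\big(\rho^\tau+h^{\frac d2}\sqrt\mu\big)\Big(C_1\|f\|+C_2\frac{\nu}{\sqrt\mu}\Big).
\end{equation}
\end{theorem}

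Inequality \eqref{eq:main1} is the consistently normalized form of the four inequalities in \cite[Propositions~5 and~6]{GSMB}. Inequality \eqref{eq:main2} gives the rates.

\begin{corollary}\label{cor:rates}
Let $h=O(n^{-1/d})$ and $\mu\asymp1$, which means $\lambda\asymp1/n$ in convention \textup{(N)}. Then, uniformly for bounded $\|f\|$, $C_\psi$ and $\nu$,
\[
\err=O(n^{-1/2})\quad\text{if } q=2,\qquad\qquad
\err=O(n^{-\theta}),\quad\theta=\frac12-\frac d{4\tau},\quad\text{if } q=\infty .
\]
\end{corollary}

Neither exponent can be improved under these assumptions.

\begin{proposition}\label{prop:lower}
Let the $\delta_i$ be independent Gaussians with $\nu>0$, and let
\[
r_n=\inf_F\ \sup_{f\in N(A)^\perp,\ \|f\|\le1}\mathbb E|F(y)-\langle\psi,f\rangle|,
\]
where $F$ ranges over all measurable functions of the data. The following bounds hold with $\kappa>0$ independent of $n$.
\begin{enumerate}
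\item[(i)] If $0\ne\psi\in N(A)^\perp$, then $r_n\ge\kappa n^{-1/2}$ for any nodes.
\item[(ii)] Let $\calx=(0,1)^d$, let $A$ be the inclusion of $W_2^\tau(\calx)$ in $L_2(\calx)$, and let $\psi=\phi_{x_0}$ with $x_0$ the center of $\calx$. If the nodes are the $n=m^d$ cell midpoints of a uniform grid, then $r_n\ge\kappa n^{-\theta}$.
\end{enumerate}
\end{proposition}

\subsection{Comparison with the original statements}\label{sec:compare}

\paragraph{The inequalities.}
In convention (G), the first term of \eqref{eq:main1} is the bias term printed in \cite[Propositions~5 and~6]{GSMB}. In convention (N), the second term is
\[
a_q\,\frac\nu n\,\frac E\lambda\,\sqrt{\tr\mathsf K}\ \le\ a_q\,c\,\frac{\nu}{\sqrt n}\,\frac E\lambda .
\]
The right side is the general noise term printed there. The left side is the ``trace class'' noise term with $C''=\sqrt{\tr\mathsf K}$, the quantity that $C''$ has to bound in the proof of \cite[Proposition~9]{GSMB}. Thus the printed inequalities add a term from (G) to a term from (N). The printed trace class rates also treat $C''$ as independent of $n$.

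Neither convention makes the mixture valid. Take $\calh_1=\R$, $\phi_x=\psi=1$, $q=2$, Gaussian noise and Tikhonov regularization, so that $\hat f=(n+\mu)^{-1}\sum_iy_i$. In (N), with $f=\lambda=1$, we have $\err\ge1/2$, while the printed bound tends to zero with $h$. In (G), with $f=0$ and $\lambda=n$, we have $\err\asymp n^{-1/2}$, while the printed bound is $O(n^{-3/2})$.

The first inequality of \cite[Proposition~5]{GSMB} does hold in (G), up to a constant, when $\lambda\le1$ and $h=O(n^{-1/d})$. Indeed, for $q=2$ and $\rho=h$ the noise part of \eqref{eq:main2} is then at most $2C_\psi C_2\nu h^{d/2}/\lambda$.

\paragraph{The rates.}
The trace class hypothesis is automatic here, since $\tr A^*A=\int_\calx\|\phi_x\|^2dx<\infty$. Note also that $\tau/d>1/2$ and $\tau/d-1/2>\theta$. Corollary~\ref{cor:rates} and Proposition~\ref{prop:lower} therefore decide all four rates $n^{-\gamma}$ of \cite[Corollaries~1 and~2]{GSMB}.
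\begin{center}
\begin{tabular}{llll}
\toprule
Case & Claimed $\gamma$ & Proved for & Counterexample for\\
\midrule
$q=2$ & $\min(\tau/d,\,1/2)$ & all $\tau>d/2$ & none\\
$q=2$, trace class & $\min(\tau/d,\,2/3)$ & none & all $\tau>d/2$\\
$q=\infty$ & $\min(\tau/d-1/2,\,1/6)$ & $\tau\ge3d/4$ & $d/2<\tau<3d/4$\\
$q=\infty$, trace class & $\min(\tau/d-1/2,\,1/3)$ & $\tau\ge3d/2$ & $d/2<\tau<3d/2$\\
\bottomrule
\end{tabular}
\end{center}
Above the thresholds in the last two rows, our rate is strictly faster than the claimed one. Our parameter $\lambda\asymp1/n$ meets the $O(\cdot)$ conditions on $\lambda$ in those corollaries, although it is smaller than the balancing values proposed in \cite{GSMB}.

The counterexamples persist if the constant in the rate may depend arbitrarily on $f$. For a parameter chosen independently of $f$, the bias $b_n(f)$ is a bounded linear functional, and $|b_n(f)|\le\err(f)\le|b_n(f)|+\err(0)$. By the uniform boundedness principle, a rate valid for each $f$ is then valid uniformly on the unit ball.

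\section{Applications}\label{sec:appl}

We apply Corollary~\ref{cor:rates} to the two examples of \cite{GSMB}, with $\calx=[0,1]$, $h=O(1/n)$ and $\mu\asymp1$.

\subsection{Differentiation}
Let $\calh_1=L_2(0,1)$ and $\phi_x=1_{[0,x]}$, so that $\tau=d=1$. The indicator of $[a,b]$ is $\phi_b-\phi_a$, with $C_\psi=2$. Hence $\int_a^bf$ is recovered at the rate $n^{-1/4}$, with a constant independent of $a$ and $b$. If $\psi\in W_2^1(0,1)$ and $\psi(1)=0$, then $\psi=A^*(-\psi')$ and the rate is $n^{-1/2}$.

\subsection{Gaussian deconvolution}
Let $\calh_1=L_2(\R)$ and $\phi_x(t)=e^{-(x-t)^2}$. Then \eqref{eq:embed} holds for every $\tau$. Test functions of class $q=\infty$ therefore have the rate $n^{-1/2+\epsilon}$ for every $\epsilon>0$.

\section{Proof of the weak error bounds}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $e\in\R^n$ let $u_e=R(Sf+e)-f$, so that $\hat f-f=u_0+R\delta$. The random variable $\langle\psi,R\delta\rangle=(R^*\psi)\cdot\delta$ has second moment $\nu^2\|R^*\psi\|_2^2$. Hence
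\begin{equation}\label{eq:det}
\err\le|\langle\psi,u_0\rangle|+\nu\|R^*\psi\|_2=\max_{\|e\|_2\le\nu}|\langle\psi,u_e\rangle|,
\end{equation}
where the maximum is attained at a multiple of $R^*\psi$.

With $T=S^*S$ we have $u_e=(Ts(T)-I)f+s(T)S^*e$. Since $S=UT^{1/2}$ with $\|U\|\le1$, each factor $S$ or $S^*$ counts as $\sqrt t$ when $u_e$ and $Su_e$ are estimated by spectral calculus. By \eqref{eq:filter}, which also gives $ts(t)^2\le DE/\mu$,
\begin{equation}\label{eq:two}
\|u_e\|\le(D+1)\|f\|+\sqrt{DE/\mu}\,\|e\|_2,\qquad
\|Su_e\|_2\le C_{1/2}\sqrt\mu\,\|f\|+D\|e\|_2 .
\end{equation}
Now use \eqref{eq:test}, Proposition~\ref{prop:sampling} for $z=Au_e$, and \eqref{eq:embed}:
\begin{align}
|\langle\psi,u_e\rangle|
&\le C_\psi\,C\rho^{\frac dq-\frac d2}\big(C_e\rho^\tau\|u_e\|+h^{\frac d2}\|Su_e\|_2\big)\notag\\
&\le C_\psi\,\rho^{\frac dq-\frac d2}\big(\rho^\tau+h^{\frac d2}\sqrt\mu\big)\big(C_1\|f\|+C_2\|e\|_2/\sqrt\mu\big).\label{eq:final}
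\end{align}
Together with \eqref{eq:det}, this is \eqref{eq:main2}. For \eqref{eq:main1}, use the middle expression in \eqref{eq:det}. Bound its first term by \eqref{eq:final} with $e=0$ and $\rho=h$, and its second term by
\[
\|R^*\psi\|_2=\|Ss(T)\psi\|_2\le\sqrt{\tr\mathsf K}\,\frac E\mu\,a_qC_\psi .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Take $\rho=n^{-1/(2\tau)}$ in \eqref{eq:main2}. Since $2\tau>d$, this lies in $[h,h_0]$ for large $n$. Then $\rho^\tau+h^{d/2}\sqrt\mu=O(n^{-1/2})$ and $\rho^{-d/2}=n^{d/(4\tau)}$.
\end{proof}

\begin{remark}
These lines also contain the intermediate results of \cite{GSMB}. The case $e=0$ of \eqref{eq:two}, in convention (G), gives their Lemma~5. Bounding the first term in \eqref{eq:det} by \eqref{eq:test} alone gives their Propositions~3 and~4 in convention (N), with $C''=\sqrt{\tr\mathsf K}$. In that step $L_2(\calx)$ may be replaced by any Hilbert space into which $A$ is bounded.
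\end{remark}

\section{Proof of the sampling inequality}\label{sec:sampling}

Fix $0<\beta<\min(1,\tau-d/2)$. The one external result we use is the Sobolev embedding on the bounded convex open set $V$, with the intermediate derivatives removed from the norm as usual \cite[Sections~1.4.3--1.4.4]{Grisvard}:
\begin{equation}\label{eq:sobolev}
\|v\|_{C^{0,\beta}(\overline V)}\le C_V\big(|v|_{W_2^\tau(V)}+\|v\|_{L_2(V)}\big)\qquad(v\in W_2^\tau(V)).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:sampling}]
Let $V$ contain a closed ball of radius $a>0$. Choose $\varepsilon\in(0,1]$ with $C_V\varepsilon^\beta\le1/2$, and put
\[
h_0=a\varepsilon,\qquad \ell=\rho/h_0\le1,\qquad t=\varepsilon h/\rho\le\varepsilon .
\]
Fix $x\in\calx$. The map $\xi\mapsto x+\ell Q_x\xi$ sends $V$ into $B_x=\calx\cap B(x,\ell)$. Let $Y$ be the set of points of $V$ that it sends to nodes. Put $v(\xi)=z(x+\ell Q_x\xi)$ and $M=\|v\|_{C^{0,\beta}(\overline V)}<\infty$.

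For $\xi\in V$, the set $(1-t)\xi+tV$ lies in $V$ by convexity, contains $\xi$, and has diameter at most $t$. It contains a closed ball of radius $ta=h/\ell$, and therefore a point of $Y$. So every $\xi\in V$ is within distance $t$ of some $\eta\in Y$, and
\[
|v(\xi)|\le\Big(\sum_{\eta\in Y,\ |\eta-\xi|\le t}v(\eta)^2\Big)^{1/2}+t^\beta M .
\]
Taking $L_2(V)$ norms, and recalling that $V$ has volume at most $1$, we get
\[
\|v\|_{L_2(V)}\le(2t)^{d/2}\|v_{|Y}\|_2+t^\beta M.
\]
Insert this into \eqref{eq:sobolev} and absorb the term $C_Vt^\beta M\le M/2$:
\[
|z(x)|=|v(0)|\le M\le2C_V\big(|v|_{W_2^\tau(V)}+(2t)^{d/2}\|v_{|Y}\|_2\big).
\]
The dilation multiplies the seminorm by $\ell^{\tau-d/2}$, and $Q_x$ changes it by a factor bounded in terms of $d$ and $\tau$. Thus, with $C_3$ depending only on $V$ and $\tau$,
\begin{equation}\label{eq:local}
\rho^d|z(x)|^2\le C_3\Big(\rho^{2\tau}|z|_{W_2^\tau(B_x)}^2+h^d\sum_{x_i\in B_x}z(x_i)^2\Big).
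\end{equation}
The supremum over $x$ gives the case $q=\infty$.

For $q=2$, integrate \eqref{eq:local} over $x\in\calx$. A given point, or a given pair of points if $\tau$ is fractional, lies in $B_x$ only for $x$ in a set of measure at most $(2\ell)^d$. By Fubini's theorem, the integral of the right side is therefore at most $(2\rho/h_0)^d$ times the same expression with $\calx$ in place of $B_x$. Dividing by $\rho^d$ finishes the proof.
\end{proof}

\section{Proof of the lower bounds}\label{sec:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We use Le Cam's two-point argument; see \cite[Chapter~2]{Tsybakov}. Let $u\in N(A)^\perp$ satisfy $\|u\|\le1$ and $\|Su\|_2\le\nu$. Let $p_\pm$ be the densities of $y$ for $f=\pm u$, and let $\Phi$ be the standard normal distribution function. Averaging the two risks and using $|F-w|+|F+w|\ge2|w|$ gives
\[
r_n\ge|\langle\psi,u\rangle|\int\min(p_+,p_-)
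=2\Phi(-\|Su\|_2/\nu)\,|\langle\psi,u\rangle|\ge2\Phi(-1)\,|\langle\psi,u\rangle| .
\]
For (i), take $u=\min\{1,\nu/(c\sqrt n)\}\,\psi/\|\psi\|$.

For (ii), fix $b\in C_c^\infty((-\frac12,\frac12)^d)$ with $b(0)=1$, and put
\[
\rho=n^{-1/(2\tau)}\in[1/m,1],\qquad z(x)=\rho^{\tau-d/2}\,b\big((x-x_0)/\rho\big).
\]
By scaling, $\|z\|_{W_2^\tau(\calx)}=O(1)$. The support of $z$ contains at most $2^dn\rho^d$ nodes, so $\|Sz\|_2^2=O(n\rho^{2\tau})=O(1)$. A small multiple of $z$, with a factor independent of $n$, is thus an admissible $u$. Finally, $\langle\psi,z\rangle=z(x_0)=n^{-\theta}$.
\end{proof}

\section{Conclusions}

Against a fixed test function, uncorrelated noise of level $\nu$ does no more harm than one deterministic perturbation of Euclidean length $\nu$. The weak error of a spectral method of qualification at least $1/2$ is therefore controlled by the two bounds in \eqref{eq:two} and one sampling inequality. For operators bounded into $W_2^\tau$, $\tau>d/2$, on a bounded domain with the cone property, this proves the estimates of \cite{GSMB} in corrected form. When $h=O(n^{-1/d})$, the single choice $\mu\asymp1$ gives rates for both classes of test functions that cannot be improved in general.

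\end{document}
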